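# The Stage Complexity of the Oracle Property in Sup-Norm Penalized Regression with Grouped Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive and two-stage estimators solve several convex programs in turn, each designed from the earlier fits. This paper determines, up to a constant factor, the worst-case number of stages that the oracle property requires for well-conditioned Gaussian predictors in high dimensions. Let at most $s$ groups of a fixed size be relevant, and let the nonzero coefficients be at least $A\sqrt{\log p/n}$ in absolute value, where $A$ exceeds a constant. The main result is a lower bound of order $\log s/\log A$. It applies to every procedure that gives a common sup-norm weight to the groups it has not yet selected. The convex loss, the convex penalty on the selected groups and the tuning may be chosen freely from the response, the selected predictors and the earlier fits. The bound requires $n\ge s\log p$, and that $p$ exceed a fixed power of $n$ and of the number of fits per stage. When $n\gg s^6\log^4p$, a multi-stage composite quantile regression attains the same order using only linear programs and no moment condition. In this regime and this class of procedures, $T$ stages need a signal of size $s^{\Theta(1/T)}\sqrt{\log p/n}$.

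Keywords: Composite quantile regression, lower bound, multi-stage estimation, oracle property, sup-norm, variable selection.

## 1. Introduction

Let the data follow the linear model

$$y_i=\sum_{j=1}^G \mathbf x_{i,(j)}^\top\beta^*_{(j)}+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $p=Gm$ predictors form $G$ groups of size $m$, and at most $s$ of the vectors $\beta^*_{(j)}$ are nonzero. Composite quantile regression (CQR) (Koenker, 1984; Zou and Yuan, 2008) fits this model through the loss

$$L_n(\mathbf b,\beta)=\frac1n\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(y_i-b_k-\mathbf x_i^\top\beta),\qquad \rho_\tau(t)=t\{\tau-I(t<0)\}. \tag{1.2}$$

Bang and Jhun (2013) combined (1.2) with an adaptive sup-norm penalty to select groups, and added a second stage to select variables within them. They proved the oracle property of the first of these stages for fixed $p$ and $\beta^*$, with weights taken from an unpenalized fit. When $p>n$ that fit is unavailable, and the penalized stages must discover the relevant groups themselves. We ask whether two stages, or any fixed number, can still do so.

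Several upper bounds are known. Zou and Li (2008) advocated a single reweighting step, whereas Bühlmann and Meier (2008) advocated several. Starting from the lasso, Fan *et al.* (2014) reach the oracle estimator in a bounded number of steps under eigenvalue conditions, but need coefficients of order $\sqrt{s\log p/n}$. For least squares and coefficients of size $A\sqrt{\log p/n}$, Zhang (2013) showed that a number of stages of order $1+\log s/\log A$ is enough. Related bounds for other losses were given by Huang and Zhang (2012), Fan *et al.* (2018) and Tan *et al.* (2022).

The negative results known to us concern a single fit or a particular reweighting rule. Van de Geer *et al.* (2011) showed by an example that their condition for selection by the weighted lasso cannot be relaxed. Zhang *et al.* (2017) and Celentano and Montanari (2022) bounded the risk of one penalized estimator from below. These results leave open the possibility that better weights, a data-driven loss or careful tuning could replace Zhang's logarithm by a constant.

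This paper excludes that possibility for a broad class of procedures when $p$ is a large power of $n$. We construct a Gaussian design, with covariance arbitrarily close to the identity, on which order $\log s/\log A$ stages pass before some relevant group enters any fit.The main tool is a finite-sample lemma valid for every convex loss. It says that the inner product of an unselected predictor with the dual solution is, up to a small error, a clipped linear function of the other such inner products. A covariance matrix can therefore encode a network of clipping operations that every fit is forced to evaluate. We design the network so that a stage can penetrate only one of its blocks. Revealing a chain one link at a time is an idea from lower bounds for gradient methods (Nesterov, 2004; Carmon *et al.*, 2020). Here a link must withstand the exact solution of a whole convex program.

The paper proceeds as follows. Section 2 gives the upper bound for CQR, and Section 3 states the lower bound. Section 4 describes the hard designs. Section 5 offers concluding remarks, and Section 6 contains the proofs.

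## 2. Multi-Stage Penalized Composite Quantile Regression (MSCQR)

### 2.1. The MSCQR estimator

Fix distinct levels $\tau_1,\dots,\tau_K\in(0,1)$ and tuning parameters $\lambda,h>0$. Starting from $\hat S_0=\emptyset$, compute for $t=1,\dots,T$

$$(\hat{\mathbf b}^t,\hat\beta^t)\in\arg\min_{\mathbf b,\beta}\Big\{L_n(\mathbf b,\beta)+\lambda\sum_{j\notin \hat S_{t-1}}\|\beta_{(j)}\|_\infty\Big\},\qquad \hat S_t=\{j:\|\hat\beta^t_{(j)}\|_\infty>h\}. \tag{2.1}$$

The MSCQR estimator is the unpenalized CQR fit on the individual variables with $|\hat\beta^T_{jl}|>h$. The oracle estimator is the same fit on the variables with $\beta^*_{jl}\ne0$.

### 2.2. Theoretical properties

Write $\nu=\sqrt{\log p/n}$. The numbers $m$ and $K$ are fixed, while $p,s,A$ and $T$ may vary with $n$.

**Condition 1.** The $\mathbf x_i$ are independent $N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[1/2,2]$.

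**Condition 2.** The errors are i.i.d. and independent of the predictors. They have a fixed bounded Lipschitz density $f$ that is positive at their $\tau_k$th quantiles $b_k^*$.

**Condition 3.** At most $s\ge1$ groups are relevant, and each nonzero coefficient satisfies $|\beta^*_{jl}|\ge A\nu$.

**Theorem 1. (Upper bound)** *Assume Conditions 1–3, $p\ge n$ and $s^6\log^4p/n\to0$. There are constants $C_0$ and $C$, depending only on $m$, $f$ and the quantile levels, with the following property. If $\lambda=C_0\nu$, $h=A\nu/2$ and*

$$A>C\,s^{1/(2T)},$$

*then, with probability tending to one uniformly in $(\Sigma,\beta^*)$, MSCQR selects exactly the nonzero coefficients. It then coincides with the oracle estimator.*

Relevant groups may contain zero coefficients. The proof adapts the contraction argument of Zhang (2013) to the loss (1.2).

### 2.3. Computing algorithm

Each problem (2.1) is the linear program of Bang and Jhun (2013, Section 2.3), with weights in $\{0,1\}$. For $A>C$, Theorem 1 calls for at most

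$$2+\frac{\log s}{2\log(A/C)} \tag{2.2}$$

linear programs, including the final refit.

## 3. General Multi-Stage Procedures

### 3.1. The class of procedures

Let $X_{(j)}$ be the $n\times m$ design matrix of group $j$. A *$T$-stage procedure with $N$ fits per stage and spread $\Gamma\ge1$* maintains the set $U_t$ of groups selected so far, starting from $U_0=\emptyset$. At stage $t$, with $U=U_{t-1}$, it solves $N$ programs of the form

$$\min_\beta\ \Big\{L(\mathbf y-X\beta)+Q(\beta_U)+\sum_{j\notin U}\lambda_j\|\beta_{(j)}\|_\infty\Big\}. \tag{3.1}$$

Each program has its own ingredients:

- a convex loss $L:\mathbb R^n\to[0,\infty)$;
- a convex penalty $Q$ with values in $[0,\infty]$, not identically infinite;
- weights satisfying $\lambda\le\lambda_j\le\Gamma\lambda$ for some $\lambda\in(0,\infty]$.

These may be arbitrary measurable functions of $\mathbf y$, the columns $X_U$, the earlier fits and an independent random seed. The set $U_t$ consists of $U_{t-1}$ and every group that is nonzero in one of the $N$ fits. The final estimator is supported on $U_T$.

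If (3.1) has several minimizers, a measurable rule applied to the solution set picks one with at most $n$ nonzero groups outside $U$. Such a minimizer exists by the usual Carathéodory argument, so a unique minimizer has this property automatically. A program with no minimizer returns nothing.

The case $\Gamma=1$ says that groups which have been zero in every fit are treated alike. It includes:

- MSCQR, and the method of Bang and Jhun (2013) with a penalized pilot fit;
- for $m=1$, the lasso-initialized adaptive lasso, local linear approximation and multi-stage convex relaxation;
- losses estimated from residuals, such as CQR with estimated nonnegative weights;
- validation and cross-validation over a finite grid, because $L$ may ignore some observations.

### 3.2. The lower bound

**Theorem 2. (Lower bound)** *Fix $m\ge1$, $\Gamma\ge1$ and $\delta\in(0,1/2]$. There is a constant $C=C(m,\Gamma,\delta)$ with the following property. Let $A,T,N\ge1$, $n\ge s\log p$ and $p\ge(nN)^C$. Suppose that either*

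*(a) $\Gamma=1$ and $s\ge(CA)^{33T}$, or*

*(b) $s\ge(CA)^{CAT}$.*

*Then there is a model satisfying Conditions 1–3, with $N(0,1)$ errors and $\|\Sigma-I\|_{\rm op}\le\delta$, in which every $T$-stage procedure with $N$ fits per stage and spread $\Gamma$ has*

$$P\big(U_T\text{ contains all relevant groups}\big)\le 1/n.$$

One model defeats all these procedures. The conclusion is stronger than a failure of the oracle property, since some relevant group is absent from all $NT$ fits.

By (a), a successful procedure with $\Gamma=1$ needs more than $\log s/\{33\log(CA)\}$ stages. Compare this with (2.2). When the dimension requirements of both theorems hold and $A$ exceeds a constant, the worst-case number of stages is of exact order

$$1+\frac{\log s}{\log A}.$$

Equivalently, the signal needed for selection in $T$ stages lies between constant multiples of $s^{1/(33T)}\nu$ and $s^{1/(2T)}\nu$. By (b), unequal or randomized weights of bounded spread still need order $\log s$ stages when $A$ is constant.

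## 4. The Hard Designs

A *network* is a finite set of nodes arranged in levels. Node $u$ has a value $g_u$ and a field

$$\phi_u=a_ug_0+\sum_wB_{uw}g_w, \tag{4.1}$$

where $g_0$ is an external value and the sum runs over nodes in lower levels. Fix an integer $R\ge48$ and put $\theta=1/(200R^2)$. Call $u$ *regular* if

$$|g_u|\le\Gamma,\qquad \min(1,\phi_u-\tfrac1{20})\le g_u\le\max(-1,\phi_u+\tfrac1{20}), \tag{4.2}$$

$$|g_u-\phi_u|\le\theta\quad\text{whenever }|\phi_u|\le\tfrac34. \tag{4.3}$$

Our networks consist of blocks. Each block has an input $z$ and an output $z'$, which are linear forms in the values. The first input is $Rg_0/48$, and each later input is the preceding output. We write $g\leftarrow\phi$ for a node with value $g$ and field $\phi$. The first level of every block has two nodes, from which we form a quantity $v$:

$$q_\pm\leftarrow z\pm g_0/2,\qquad v=R(g_0-q_++q_-). \tag{4.4}$$

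There are $T$ complete blocks, followed by a block $T+1$ that has only this first level.

### 4.1. Example 1

For Theorem 2(a), a complete block has three further levels. With $i=1,\dots,3R$, they are

$$\begin{aligned}
&\text{level 2:}&& r\leftarrow20v,\\
&\text{level 3:}&& c_i^\pm\leftarrow\pm v-ir,\\
&\text{level 4:}&& d_i\leftarrow c_i^+-c_i^-,\qquad d_i'\leftarrow2(c_i^+-c_i^-).
\end{aligned}$$

The output is $z'=\{v-\sum_i(2d_i-d_i')\}/48$. As in an analog-to-digital converter, the sum counts the thresholds that $v$ exceeds, and so nearly cancels $v$.

### 4.2. Example 2

For Theorem 2(b), a complete block has $J=\lceil(1+2\Gamma)R\rceil$ further levels with one node each. Put $v_1=v$ and

$$c_i\leftarrow v_i,\qquad v_{i+1}=v_i-c_i,\qquad i=1,\dots,J.$$

The output is $z'=v_{J+1}/48$.

**Lemma 1.** *Let $|g_0|\le1$ and let all nodes of a block be regular, with $\Gamma=1$ in Example 1.*

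*(i) If the block is complete, then $|z'|\le1/4$, whatever its input.*

*(ii) If $|z|\le1/4$, then all its nodes have $|\phi_u|\le3/4$.*

### 4.3. The regression model

Number the levels of the whole network $1,\dots,\Lambda$. Thus $\Lambda=4T+1$ in Example 1 and $\Lambda=(J+1)T+1$ in Example 2. Identify a node $u$ in level $\ell$ with a set of $n_u=R^{6(\Lambda+1-\ell)}$ groups, the sets being disjoint. The remaining groups are called *background groups* and have independent standard normal entries.

For a vector $h$ indexed by nodes, put

$$(Hh)_w=\sum_u\frac{n_u}{n_w}B_{uw}h_u.$$

Define $\alpha$ by $\alpha=a+H\alpha$, solving from the top level down, and let $\kappa=\nu/(6\Gamma\sqrt m)$. With independent $N(0,I_n)$ vectors $\mathbf y_0$ and $W_j$, generate level by level

$$x_j=\kappa\alpha_u\mathbf y_0+\sum_wB_{uw}\bar x_w+W_j,\qquad j\in u. \tag{4.5}$$

A bar denotes the average over a node. Let $\mathbf e=m^{-1/2}(1,\dots,1)^\top$ and set

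$$X_{(j)}=x_j\mathbf e^\top+Z_j,\qquad \mathbf y=\mathbf y_0/\sigma,\qquad \sigma^{-2}=1+\kappa^2\sum_un_u\alpha_u^2, \tag{4.6}$$

where the $Z_j$ have independent $N(0,I_m-\mathbf e\mathbf e^\top)$ rows, independent of everything else.

**Lemma 2.** *Let $R=\lceil C_1A\rceil$ with $C_1=C_1(m,\Gamma,\delta)$ large enough. Suppose $R^{6\Lambda+3}\le s\le n/\log p$. Then the model (4.5)–(4.6) satisfies Conditions 1–3 with $N(0,1)$ errors and $\|\Sigma-I\|_{\rm op}\le\delta$. All groups of block $T+1$ are relevant.*

## 5. Concluding Remarks

We have shown that the logarithmic number of stages in the known upper bounds cannot be avoided in the class of Section 3. It persists for normal errors and nearly uncorrelated Gaussian predictors, whichever convex loss is used. MSCQR attains the optimal order with linear programs.

The results have some limits. The lower bound is a worst-case statement over $\Sigma$, and it needs $p$ to be a large power of $n$. It does not cover nonconvex programs, or weights computed directly from unselected columns, such as marginal or ridge weights. We have not closed the gap between the constants $2$ and $33$, and the dependence on $A$ in Theorem 2(b) does not match (2.2).

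## 6. Proofs of the Theorems

The Euclidean norm is written $|\cdot|$.

**Proof of Theorem 1:**

Here $C$ and $c_1,c_2,\dots$ depend only on $m$, $f$ and the quantile levels. Write $\mathbf u=(\mathbf v,\mathbf d)=(\mathbf b-\mathbf b^*,\beta-\beta^*)$, $e_{ik}=\varepsilon_i-b_k^*$, $f_k=f(b_k^*)$ and $\bar f=\sum_kf_k$. Let $M(\mathbf u)=L_n(\mathbf b,\beta)-L_n(\mathbf b^*,\beta^*)$ and

$$q(\mathbf u)=-\sum_k\chi_kv_k-\xi^\top\mathbf d+\frac12\sum_kf_kv_k^2+\frac{\bar f}2\mathbf d^\top\Sigma\mathbf d,$$

where $\chi_k=n^{-1}\sum_i\{\tau_k-I(e_{ik}\le0)\}$ and $\xi=n^{-1}\sum_{i,k}\mathbf x_i\{\tau_k-I(e_{ik}\le0)\}$.

*Step 1: quadratic approximation.* Let $\varpi$ be any fixed multiple of $s\nu$. We show that

$$\sup_{\|\mathbf u\|_1\le\varpi}|M(\mathbf u)-q(\mathbf u)|=o_p(\nu^2). \tag{6.1}$$

By the identity of Knight (1998), $M$ is the linear part of $q$ plus $n^{-1}\sum_{i,k}r_{ik}(v_k+\mathbf x_i^\top\mathbf d)$, where

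$$r_{ik}(t)=\int_0^t\{I(e_{ik}\le x)-I(e_{ik}\le0)\}\,dx.$$

Since $f$ is Lipschitz, the mean of this sum is the quadratic part of $q$ plus $O(\varpi^3)=o(\nu^2)$.

Put $M_i=\max(1,\|\mathbf x_i\|_\infty)$ and $I_{ik}=I(|e_{ik}|\le\varpi M_i)$. The function $r_{ik}$ is 1-Lipschitz and vanishes at zero, and $r_{ik}(t)=r_{ik}(I_{ik}t)$ for $|t|\le\varpi M_i$. Symmetrization, contraction and the maximal inequality for Rademacher sums (Ledoux and Talagrand, 1991) bound the expected supremum of the centered sum by

$$C\varpi\nu\sum_k\{E(M_1^2I_{1k})\}^{1/2}\le C\varpi^{3/2}\nu\,(EM_1^3)^{1/2}\le C\varpi^{3/2}\nu\log^{3/4}p.$$

This is $o(\nu^2)$ because $s^6\log^4p/n\to0$, which proves (6.1).

*Step 2: one stage.* Let $S$ be the set of relevant groups. Let $\mathbf u^\circ=(\mathbf v^\circ,\mathbf d^\circ)$ minimize $q$ subject to $\mathbf d_{S^c}=0$, and put $\xi^\circ=\xi-\bar f\Sigma\mathbf d^\circ$, so that $\xi^\circ_S=0$. Given the errors, $\xi\sim N(0,\omega\Sigma)$ with $\omega\le K^2/n$. Hence the coordinates of $\mathbf d^\circ$ and $\xi^\circ$ are conditionally centered normal with variances at most $C/n$. Also $\mathbf v^\circ=O_p(n^{-1/2})$. With probability tending to one, therefore,

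$$\|\mathbf u^\circ\|_\infty\le c_1\nu,\qquad\|\xi^\circ\|_\infty\le c_1\nu.$$

Take $C_0=2mc_1$. Let $\hat S$ be any set of groups with $a=|\hat S\triangle S|\le s$, and let $P$ be the penalty in (2.1) that leaves $\hat S$ unpenalized. For $\Delta=\mathbf u-\mathbf u^\circ$, we have

$$(q+P)(\mathbf u)-(q+P)(\mathbf u^\circ)\ge c_2|\Delta|^2+\frac\lambda2\sum_{j\notin S\cup\hat S}\|\Delta_{(j)}\|_\infty-\lambda\sqrt a\,|\Delta|. \tag{6.2}$$

If the right side is at most $2\nu^2$, then

$$|\Delta|^2\le c_3\nu^2\max(a,1),\qquad \|\mathbf u\|_1\le c_4s\nu. \tag{6.3}$$

The second bound uses $|S\cup\hat S|\le2s$ and the middle term of (6.2).

Choose $\varpi=2c_4s\nu$, and work on the event that the supremum in (6.1) is at most $\nu^2$. The convex set $\{M+P\le(M+P)(\mathbf u^\circ)\}$ contains $\mathbf u^\circ$. Each of its points with $\|\mathbf u\|_1\le\varpi$ satisfies (6.3), so the set never reaches the sphere $\|\mathbf u\|_1=\varpi$. Thus every minimizer satisfies (6.3), simultaneously for all such $\hat S$.

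*Step 3: iteration.* Let $a_t=|\hat S_t\triangle S|$, and let $\Delta_t$ be the value of $\Delta$ at stage $t$. If the constant in the theorem is large, then $c_1\nu\le h/2$. Each misclassified group then contributes at least $h^2/4$ to $|\Delta_t|^2$. Provided $a_{t-1}\le s$, we obtain

$$a_t\le\frac{4|\Delta_t|^2}{h^2}\le\frac{16c_3}{A^2}\max(a_{t-1},1)<s^{-1/T}\max(a_{t-1},1).$$

Since $a_0\le s$, induction gives $4|\Delta_t|^2/h^2<s^{1-t/T}$ for $1\le t\le T$. Hence $|\Delta_T|<h/2$ and $\|\hat\beta^T-\beta^*\|_\infty<h$. Every nonzero coefficient is at least $2h$ in absolute value, so thresholding at $h$ is exact. □

**Proof of Lemma 1:**

*Example 1.* By (4.2), each value is within $1/20$ of its field clipped to $[-1,1]$. It equals the sign of its field when the field is at least $1.05$ in absolute value. Also $|v|\le3R$. Put $t_i=2d_i-d_i'$.

If $|v|\le0.1$, then $|c_i^+-c_i^-|\le0.3$. The fields at level 4 are then at most $0.6$ in absolute value, and (4.3) gives $|t_i|\le3\theta$. Hence $48|z'|\le0.1+9R\theta<1$.

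If $v>0.1$, then $r=1$ and every $c_i^-=-1$. There are three kinds of index:

- If $i\le v-1.1$, then $c_i^+=1$ and $t_i=1$. The number of these indices is within $2.1$ of $v$.
- If $i\ge v+1.1$, then $c_i^+=-1$ and $|t_i|\le3\theta$.
- At most three indices remain, and each has $|t_i|\le3$.

Thus $48|z'|\le2.1+9R\theta+9\le12$. The case $v<-0.1$ follows by changing all signs. This proves (i).

If $|z|\le1/4$, the fields at level 1 are at most $3/4$ in absolute value, and (4.3) gives $|v|\le2R\theta$. The field of $r$ is then at most $40R\theta$ in absolute value, so $|r|\le41R\theta$. The fields at level 3 are at most $125R^2\theta<3/4$ in absolute value, and level 4 was treated above. This proves (ii).

*Example 2.* By (4.2), $|v_{i+1}|\le\max(|v_i|-1,1/20)$. Since $|v_1|\le J$, we get $|v_{J+1}|\le1/20$, which gives (i). If $|z|\le1/4$, then $|v_1|\le2R\theta\le1/20$ as before. Hence every $|v_i|\le1/20$, which gives (ii). □

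From now on, constants implicit in $O(\cdot)$ depend only on $m$ and $\Gamma$.

**Proof of Lemma 2:**

In both examples a block has $O(R)$ nodes, and $|a_u|+\sum_w|B_{uw}|=O(R)$. A node appears only in the fields of its own block and the next, so $\sum_u|B_{uw}|=O(R^2)$. Whenever $B_{uw}\ne0$ we have $n_u/n_w\le R^{-6}$. It follows that

$$\|Hh\|_\infty=O(R^{-4})\|h\|_\infty,\qquad\|\alpha\|_\infty=O(R),\qquad\|\alpha-a\|_\infty=O(R^{-3}). \tag{6.4}$$

The first level has two nodes and every other level has at most $6R$, so the network contains at most $3R^{6\Lambda}\le s$ groups.

Extend $a$ and $\alpha$ to these groups by making them constant on nodes. Define the matrix $\mathbf B$ by $\mathbf B_{jl}=B_{uw}/n_w$ for $j\in u$ and $l\in w$. Its operator norm equals that of the matrix $(B_{uw}\sqrt{n_u/n_w})$, which is $O(R^{-3/2})$ by the Schur test. Moreover,

$$\kappa^2|\alpha|^2=O(\nu^2R^{6\Lambda+2})=O(1/R),\qquad (I-\mathbf B)^\top\alpha=a.$$

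For one observation, (4.5) reads $(I-\mathbf B)x=\kappa\alpha y_0+W$. Hence

$$\operatorname{Cov}(x)=(I-\mathbf B)^{-1}(I+\kappa^2\alpha\alpha^\top)(I-\mathbf B)^{-\top}.$$

The matrix $\Sigma$ is orthogonally similar to the direct sum of this matrix and an identity. So $\|\Sigma-I\|_{\rm op}\le\delta$ and $\sigma\ge1/2$ when $R$ is large.

Gaussian conditioning gives $y_0\mid x\sim N(\sigma^2\kappa\,a^\top x,\sigma^2)$. Since $x_j=X_{(j)}\mathbf e$, model (1.1) holds with $N(0,1)$ errors and

$$\beta^*_{(j)}=\sigma\kappa a_u\mathbf e,\qquad j\in u.$$

The background coefficients are zero. Every input $z$ has coefficient $R/48$ on $g_0$, so $a_u\in\{R/48\pm1/2,\ 20R,\ \pm R,\ 0\}$. Each nonzero $|a_u|$ is therefore at least $R/96$, which gives Condition 3 for large $C_1$. The nodes of block $T+1$ have $a_u=R/48\pm1/2\ne0$. □

The next lemma is the reason that the loss plays no role. It is a one-sided, finite-sample relative of the soft-thresholding description of the lasso (Bayati and Montanari, 2012), and it uses the leave-one-out idea.

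Let $D:\mathbb R^n\to(-\infty,\infty]$ be convex and lower semicontinuous, with $D(0)<\infty$. For a compact convex set $\mathcal K\ni0$, let $\operatorname{opt}(\mathcal K)$ be the minimizer of $D$ on $\mathcal K$ with the smallest norm. It is unique and has two properties.

- **(O1)** If $\operatorname{opt}(\mathcal K_1)\in\mathcal K_2$ and $\operatorname{opt}(\mathcal K_2)\in\mathcal K_1$, the two points coincide. Indeed, both equal $\operatorname{opt}(\mathcal K_1\cap\mathcal K_2)$.
- **(O2)** Removing finitely many linear inequality constraints that are slack at the optimum does not change it. Otherwise a short step toward the new optimum would be feasible, and would either decrease $D$ or preserve $D$ and decrease the norm.

**Lemma 3. (Clipping)** *Let $\mathcal K$ lie in the ball of radius $\varrho$ about zero. Fix $\mu\in\mathbb R^n$ and $\gamma\ge\eta>0$. Let $x=\mu+\zeta$, where $\zeta\sim N(0,\omega I_n)$ with $\omega\le1$, and put $\psi=\operatorname{opt}(\mathcal K\cap\{|\langle x,\cdot\rangle|\le\gamma\})$. With probability at least $1-2e^{-\eta^2/(2\varrho^2)}$,*

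$$\langle x,\psi\rangle>-\gamma\ \Rightarrow\ \langle\zeta,\psi\rangle\le\eta,\qquad\quad \langle x,\psi\rangle<\gamma\ \Rightarrow\ \langle\zeta,\psi\rangle\ge-\eta.$$

*Proof.* Let $\mathcal K_1=\mathcal K\cap\{\langle\mu,\cdot\rangle\le\gamma-\eta\}$ and $\mathcal K_2=\mathcal K\cap\{\langle x,\cdot\rangle\le\gamma\}$. The point $\psi_1=\operatorname{opt}(\mathcal K_1)$ does not depend on $\zeta$. Except with probability $e^{-\eta^2/(2\varrho^2)}$, we have $\langle\zeta,\psi_1\rangle\le\eta$, and then $\psi_1\in\mathcal K_2$.

On that event, suppose that $\langle x,\psi\rangle>-\gamma$ and $\langle\zeta,\psi\rangle>\eta$. By (O2), $\psi=\operatorname{opt}(\mathcal K_2)$. Also $\langle\mu,\psi\rangle<\gamma-\eta$, so $\psi\in\mathcal K_1$. By (O1), $\psi=\psi_1$, which is a contradiction. The second implication is symmetric. □

**Proof of Theorem 2:**

Use Example 1 for (a) and Example 2 for (b), with $R=\lceil C_1A\rceil$. We choose $C_1$ large and then $C$ larger. Either hypothesis gives $R^{6\Lambda+3}\le s$; in case (a), this is because $6\Lambda+3=24T+9\le33T$. So Lemma 2 applies. Note that $T\le s\le n$, and that $n$ and $p$ are large when $C$ is.

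*Step 1: the background groups.* Choose $TNn+1$ disjoint batches of $\lceil\sqrt p\,\rceil$ background groups. Let $\mathcal E$ be the event that $|\mathbf y_0|\le2\sqrt n$ and that, for every batch and every $\psi\in\mathbb R^n$,

$$\max_{j\in\text{batch}}\|X_{(j)}^\top\psi\|_1\ge\tfrac13\sqrt{\log p}\,|\psi|. \tag{6.5}$$

This is a standard property of Gaussian polytopes (Gluskin, 1989), which we verify using the first column of each group.

All these columns have norm at most $p$, except with probability $n/p$. Take a $1/p$-net of the unit sphere with at most $(3p)^n$ points. A standard normal variable exceeds $\frac12\sqrt{\log p}$ with probability at least $p^{-1/6}$. For a given batch and net point, all the inner products therefore stay below $\frac12\sqrt{\log p}$ with probability at most $\exp(-p^{1/3})$. Passing from the net to the sphere costs at most $1$. Hence

$$P(\mathcal E^c)\le e^{-n/2}+n/p+p(3p)^n e^{-p^{1/3}}\le 1/(2n).$$

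*Step 2: a reference run.* Run the procedure with the same seed, but at stage $t$ force the coefficients of blocks $t+1,\dots,T+1$ to be zero. Let $\mathcal F_t$ be generated by the seed, $\mathbf y$, the background columns and the columns of blocks $1,\dots,t-1$. In the reference run, $U_{t-1}$ and the programs of stage $t$ are $\mathcal F_t$-measurable. So is $\mathcal E$.

Fix $t\le T$ and one of these programs. We claim that, on $\mathcal E$ and outside an event of probability $O(sp^{-c})$, the forced zeros do not change its solution set. Here $c=c(m,\Gamma)>0$.

The claim is immediate if $\lambda=\infty$. Otherwise, rescale the objective so that $\lambda=\sqrt m$, and put $\gamma_j=\lambda_j/\sqrt m\in[1,\Gamma]$. Call the nodes and groups of blocks $t,\dots,T+1$ *fresh*. No fresh group belongs to $U=U_{t-1}$.

*Step 3: duality.* Define

$$\Phi(\mathbf v)=\inf_{\beta_U}\{L(\mathbf y-X_U\beta_U-\mathbf v)+Q(\beta_U)\},\qquad D(\psi)=\sup_{\mathbf v}\{-\langle\psi,\mathbf v\rangle-\Phi(\mathbf v)\}.$$

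The function $\Phi$ is finite, nonnegative and convex. So $D$ meets the requirements of Lemma 3, and it is $\mathcal F_t$-measurable. By Fenchel duality (Rockafellar, 1970, Corollary 31.2.1), the infimum of (3.1) equals

$$-\min\{D(\psi):\|X_{(j)}^\top\psi\|_1\le\lambda_j\text{ for all }j\notin U\}. \tag{6.6}$$

For every $\psi$ with $D(\psi)<\infty$ and every $\beta$, the objective of (3.1) is at least

$$-D(\psi)+\sum_{j\notin U}\big(\lambda_j-\|X_{(j)}^\top\psi\|_1\big)\|\beta_{(j)}\|_\infty. \tag{6.7}$$

Let $\mathcal K_0$ be the $\mathcal F_t$-measurable set cut out by those constraints in (6.6) whose groups are not fresh. Since $|U|\le TNn$, some batch is disjoint from $U$. By (6.5), $\mathcal K_0$ lies in the ball of radius $\varrho=3\Gamma\sqrt{m/\log p}$. Put

$$\psi=\operatorname{opt}\big(\mathcal K_0\cap\{|\langle x_j,\cdot\rangle|\le\gamma_j\text{ for all fresh }j\}\big), \tag{6.8}$$

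and assign the values

$$g_0=\kappa\langle\mathbf y_0,\psi\rangle,\qquad g_j=\langle x_j,\psi\rangle,\qquad g_u=\langle\bar x_u,\psi\rangle.$$

Then $|g_0|\le2\kappa\varrho\sqrt n=1$, and $|g_u|\le\Gamma$ for every fresh node.

*Step 4: every fresh node is regular.* For $j\in u$, define

$$V_j=W_j-\sum_w\frac{n_w}{n_u}B_{wu}\bar W_w.$$

For one observation this is $V=(I-\mathbf B)^\top W$, so $\operatorname{Cov}(V,x)=I$ and $\operatorname{Cov}(V,y_0)=0$. The entries of $V_j$ have variance $\pi_j\in[1,2]$, and those of $\bar V_u$ have variance at most $2/n_u$. For fresh $j$ and $u$, joint normality gives two facts:

- $V_j$ is independent of the collection formed by $\mathcal F_t$, $(x_l)_{l\ne j}$ and $\mu_j=x_j-V_j/\pi_j$.
- $\bar V_u$ is independent of the collection formed by $\mathcal F_t$ and $(x_l)_{l\notin u}$.

Put $h_w=\langle\bar W_w,\psi\rangle$. By (4.5), for $j\in u$,

$$g_j-\phi_u=\langle V_j,\psi\rangle+\epsilon_u,\qquad \epsilon_u=(Hh)_u+(\alpha_u-a_u)g_0. \tag{6.9}$$

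All nodes that appear in any one field belong to a single block. Hence, if $u$ is fresh and $B_{wu}\ne0$, then $w$ is fresh and $\phi_w$ involves only $g_0$ and fresh nodes. For such $w$,

$$h_w=g_w-\phi_w-(\alpha_w-a_w)g_0=O(R).$$

By (6.4), every fresh node satisfies $|\epsilon_u|=O(R^{-3})$, which is at most $\theta/2$ for large $C_1$.

For each fresh $j\in u$, apply Lemma 3 conditionally, with $\mu=\mu_j$, $\zeta=V_j/\pi_j$, $\gamma=\gamma_j$ and $\eta=1/50$. The set $\mathcal K$ is given by all the other constraints in (6.8). The failure probability is $O(p^{-c})$. By (6.9), we obtain $g_j\le\phi_u+1/20$ unless $g_j=-\gamma_j$, and $g_j\ge\phi_u-1/20$ unless $g_j=\gamma_j$. Therefore

$$\min(1,\phi_u-\tfrac1{20})\le g_j\le\max(-1,\phi_u+\tfrac1{20}). \tag{6.10}$$

Averaging over $j\in u$ proves (4.2).

Next, let $\psi_{-u}$ be the point (6.8) computed without the constraints of $u$. It is independent of $\bar V_u$. Except with probability $2e^{-1/(4\varrho^2)}=O(p^{-c})$,

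$$|\langle\bar V_u,\psi_{-u}\rangle|\le n_u^{-1/2}\le R^{-3}\le\theta/2.$$

If $|\phi_u|\le3/4$, then (6.10) gives $|g_j|\le0.8$ for all $j\in u$. In that case $\psi=\psi_{-u}$ by (O2), and averaging (6.9) proves (4.3).

*Step 5: the later blocks stay at zero.* By Lemma 1(i), each of the blocks $t,\dots,T$ has output at most $1/4$ in absolute value. By Lemma 1(ii) and (6.10),

$$|g_j|\le0.8\quad\text{for all groups in blocks }t+1,\dots,T+1. \tag{6.11}$$

It remains to pass from (6.8) to (6.6). The point $\psi$ is independent of the $Z_j$ of the fresh groups. Except with probability $O(sp^{-c})$, all these groups satisfy $\|Z_j^\top\psi\|_\infty\le1/(4\sqrt m)$.

Now $X_{(j)}^\top\psi=g_j\mathbf e+Z_j^\top\psi$, and the entries of $Z_j^\top\psi$ sum to zero. If $|g_j|\ge1/4$, no entry of $X_{(j)}^\top\psi$ has sign opposite to $g_j$, so its $\ell_1$ norm is $\sqrt m|g_j|$. If $|g_j|<1/4$, its $\ell_1$ norm is at most $\sqrt m/2$. In either case,

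$$\|X_{(j)}^\top\psi\|_1\le\sqrt m\max(|g_j|,1/2). \tag{6.12}$$

Thus $\psi$ is feasible for (6.6). The feasible set of (6.6) is contained in that of (6.8), because $x_j=X_{(j)}\mathbf e$. So $\psi$ is optimal for (6.6).

By (6.11) and (6.12), the constraints of blocks $t+1,\dots,T+1$ are slack at $\psi$. By (6.7), every minimizer of (3.1) vanishes on those blocks. Deleting slack constraints leaves the value of (6.6) unchanged, so the programs with and without the forced zeros also have the same infimum. Their solution sets are therefore equal, which proves the claim of Step 2.

*Step 6: conclusion.* The claim holds for all $TN$ programs of the reference run, except with probability

$$1/(2n)+O(TNs\,p^{-c})\le1/n,$$

because $p\ge(nN)^C$. On this event, induction on $t$ shows that the actual run and the reference run choose the same programs and obtain the same fits. The reference run never selects a group of block $T+1$, and these groups are relevant by Lemma 2. □

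## References

Bang, S. and Jhun, M. (2013). Two-stage penalized composite quantile regression with grouped variables, *Communications for Statistical Applications and Methods*, **20**, 259–270.

Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices, *IEEE Transactions on Information Theory*, **58**, 1997–2017.

Bühlmann, P. and Meier, L. (2008). Discussion: One-step sparse estimates in nonconcave penalized likelihood models, *The Annals of Statistics*, **36**, 1534–1541.

Carmon, Y., Duchi, J. C., Hinder, O. and Sidford, A. (2020). Lower bounds for finding stationary points I, *Mathematical Programming*, **184**, 71–120.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties, *The Annals of Statistics*, **50**, 170–196.

Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error, *The Annals of Statistics*, **46**, 814–841.

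Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation, *The Annals of Statistics*, **42**, 819–849.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, *Mathematics of the USSR-Sbornik*, **64**, 85–96.

Huang, J. and Zhang, C.-H. (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications, *Journal of Machine Learning Research*, **13**, 1839–1864.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions, *The Annals of Statistics*, **26**, 755–770.

Koenker, R. (1984). A note on L-estimates for linear models, *Statistics and Probability Letters*, **2**, 323–325.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer, Berlin.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*, Kluwer, Boston.

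Rockafellar, R. T. (1970). *Convex Analysis*, Princeton University Press, Princeton.

Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: Convolution smoothing and concave regularization, *Journal of the Royal Statistical Society, Series B*, **84**, 205–233.

van de Geer, S., Bühlmann, P. and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso), *Electronic Journal of Statistics*, **5**, 688–749.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection, *Bernoulli*, **19**, 2277–2293.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, *Electronic Journal of Statistics*, **11**, 752–799.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models, *The Annals of Statistics*, **36**, 1509–1533.

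Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory, *The Annals of Statistics*, **36**, 1108–1126.
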